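# An infinitesimal Strassen theorem and coin flip representations for marginal flows with densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a family $(\mu_t)$ of probability measures on $\mathbb R^d$ that increases in convex order, has finite second moments, and is absolutely continuous at almost every time. For almost every $t$, we determine all limits of the diffusively rescaled martingale couplings between $\mu_t$ and $\mu_{t+h}$. They are exactly the centered kernels whose covariance satisfies the convex order constraint to first order. No smoothness or ellipticity is needed. Each such covariance is also realized asymptotically by a single fair coin flip whose law is exactly dominated by $\mu_{t+h}$. For continuous payoffs with growth of order less than two, we deduce the short-time limit of martingale optimal transport in every dimension, a dual formula, and the continuous-time limit of the additive multi-period problem. A planar example shows that the description of the limits can fail for singular marginals.

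*Key words:* Convex order, martingale optimal transport, model uncertainty, martingale representation, forward-start option, local volatility

*AMS 2020 Subject Classification:* Primary 60G42; 49Q22; Secondary 60E15; 91G20; 91G70

## 1. Introduction

This article is about the shape of small arbitrage-free perturbations of a probability distribution. Let $\mu$ be the law of a vector of discounted asset prices at some maturity, and write $\mu f=\int f\,d\mu$. By Strassen's theorem [19], a martingale can lead from $\mu$ to a law $\nu$ if and only if $\mu\preceq\nu$ in convex order. Nendel and Sgarabottolo [17] proposed to describe small perturbations of this kind by a vector field $\theta$ and one fair coin:
$$
\mu_\theta^{\rm Mart}f=\int\frac{f(x+\theta(x))+f(x-\theta(x))}2\,\mu(dx).\tag{1.1}
$$
For a fixed twice differentiable payoff and a Wasserstein-type penalty, they show that these measures attain the worst case among all martingale perturbations to first order. They interpret this as a microscopic martingale representation theorem. See [3, 15] for related results.

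In [17], the perturbed law is chosen by the optimizer. A representation theorem in the full sense has to deal with a perturbed law that is given. This is also the situation in model-free pricing when options are quoted at both maturities [5]. We therefore fix a family $(\mu_t)$ that increases in convex order, and ask which moves $X\mapsto X+\sqrt hZ$, with $X\sim\mu_t$ and $\mathbb E[Z|X]=0$, are compatible with $\mu_{t+h}$. Taylor's formula gives the necessary condition
$$
\tfrac12\,\mathbb E\langle Z,\nabla^2u(X)Z\rangle\le\frac{d}{dt}\mu_tu\qquad\text{for smooth convex }u.\tag{1.2}
$$

Our main result, Theorem 2.2, states that (1.2) is also sufficient at almost every time, provided that the marginals have densities and finite second moments. Every such $Z$ is a limit of rescaled martingale couplings whose marginals are exactly $\mu_t$ and $\mu_{t+h}$. Thus the marginals constrain the conditional covariance of a short increment and nothing else about its limiting law. This is a martingale counterpart of the description of tangent vectors to curves in Wasserstein space [1, Chapter 8].

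Under the same assumptions, Theorem 2.3 shows that the family (1.1) realizes every covariance allowed by (1.2). In particular, if $(\mu_t)$ comes from an Itô martingale, then $\mu_{t+h}$ is obtained from $\mu_t$ by one coin flip, followed by a martingale step of size $o(\sqrt h)$ in $L_2$. Theorem 2.5 gives the resulting limits of martingale optimal transport for payoffs with growth of order less than two.

On the line, Hobson and Neuberger [12] solved the transport problem for the forward-start straddle. Also on the line, Henry-Labordère, Tan and Touzi [11] and Juillet [14] studied continuous-time limits of the left-curtain coupling. In higher dimensions, the closest work is that of Huesmann and Trevisan [13]. They compute the limit of the rescaled discrete cost along a fixed continuous martingale and obtain a Gaussian average. We optimize over all couplings before passing to the limit, which leads to a different answer.

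The difficulty is that convex order has to hold for all convex functions at once, without an error term. These functions may be arbitrarily more curved in one direction than in another, while the covariance may be degenerate and merely measurable. No general approximation theorem is available, since martingale transport is unstable for $d\ge2$ [6], even under convergence in total variation [4]. The positive result of [16] assumes reference couplings with uniformly bounded densities, whereas our couplings concentrate on the diagonal.

We use a minimax argument to treat one convex function at a time. This function defines a field of norms on $\mathbb R^d$. We repeat the transition from $\mu_t$ to $\mu_{t+h}$ many times and show, using absolute continuity, that a typical step is small in these norms, however anisotropic they are. The convex function can then be smoothed in its own geometry, so that Taylor's formula applies uniformly.

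Section 2 contains the setup and the main results, and Section 3 discusses examples. The proofs are given in Section 4. Appendix A collects two standard facts on the convex order.

## 2. Setup and main results

Let $\mathcal P_2$ be the set of probability measures on $\mathbb R^d$ with finite second moment. We write $\mathcal L(X)$ for the law of $X$ and $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. The notation $(X,Y)\in{\rm Mart}(\mu,\nu)$ means $X\sim\mu$, $Y\sim\nu$ and $\mathbb E[Y|X]=X$. The cone of symmetric positive semidefinite matrices is $\mathbb S_+$, the operator norm is $\|\cdot\|$, and $A:H={\rm tr}(AH)$. Our standing assumption is the following.

**(A)** The family $(\mu_t)_{t\in[0,1]}\subset\mathcal P_2$ satisfies $\mu_s\preceq\mu_t$ for $s\le t$, and $\mu_t$ is absolutely continuous for almost every $t$.

### 2.1. The linearized constraint

Let $\mathcal D$ be the space of all $f\in C^2(\mathbb R^d)$ whose Hessian has a limit as $|x|\to\infty$. Let $\mathcal U$ be the cone of its convex elements, and put $m(t)=\mu_t|\cdot|^2$. The functions $\frac12\|\nabla^2f\|_\infty|\cdot|^2\pm f$ are convex, so that
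$$
|\mu_tf-\mu_sf|\le\tfrac12\|\nabla^2f\|_\infty\big(m(t)-m(s)\big)\qquad\text{for }s\le t.
$$
The space $\mathcal D$ is separable for the seminorm $\|\nabla^2f\|_\infty$. Hence, for almost every $t$, the derivative $\dot\mu_tf=\frac d{dt}\mu_tf$ exists for all $f\in\mathcal D$ simultaneously. We consider only such $t$.

**Definition 2.1.** A field $a\in L_1(\mu_t;\mathbb S_+)$ is *admissible* at $t$ if
$$
\frac12\int a:\nabla^2u\,d\mu_t\le\dot\mu_tu\qquad\text{for all }u\in\mathcal U.
$$
We denote by $\mathcal T_t$ the set of laws of square-integrable pairs $(X,Z)$ such that $X\sim\mu_t$, $\mathbb E[Z|X]=0$, and $x\mapsto\mathbb E[ZZ^\top|X=x]$ is admissible.

**Theorem 2.2.** *Assume (A). There is a set $T\subset(0,1)$ of full measure with the following property. Let $t\in T$, and let $t\in[s_n,s_n+h_n]\subset[0,1]$ with $0<h_n\to0$. For a probability measure $\gamma$ on $\mathbb R^d\times\mathbb R^d$, the following are equivalent.*

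*(i) $\gamma\in\mathcal T_t$.*

*(ii) There are $(X_n,Y_n)\in{\rm Mart}(\mu_{s_n},\mu_{s_n+h_n})$ such that $\big(X_n,(Y_n-X_n)/\sqrt{h_n}\big)$ converges to $\gamma$ in law.*

The same set $T$, constructed in Lemma 4.1, is used in the next two theorems.

### 2.2. Representation by one coin

**Theorem 2.3.** *Assume (A), and let $t\in T$. A field $a\in L_1(\mu_t;\mathbb S_+)$ is admissible at $t$ if and only if there are $\theta_h\in L_2(\mu_t;\mathbb R^d)$, for $0<h\le1-t$, such that*
$$
(\mu_t)^{\rm Mart}_{\sqrt h\theta_h}\preceq\mu_{t+h}\ \text{ for all }h,\qquad\theta_h\theta_h^\top\to a\ \text{ weakly in }L_1(\mu_t)\text{ as }h\downarrow0.
$$
*In this case, one can choose $|\theta_h|^2\le{\rm tr}\,a$. If $a=\theta\theta^\top$, one can also achieve $\theta_h\to\theta$ in $L_2(\mu_t;\mathbb R^d)$.*

For $\lambda\preceq\nu$, the martingale Wasserstein distance of order two satisfies $\mathcal W_2^{\rm Mart}(\lambda,\nu)^2=\nu|\cdot|^2-\lambda|\cdot|^2$.

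**Corollary 2.4.** *Let $(X_t)_{t\in[0,1]}$ be a continuous square-integrable martingale in $\mathbb R^d$ with $d\langle X\rangle_t=\alpha_t\,dt$. Assume that $\mu_t=\mathcal L(X_t)$ is absolutely continuous for almost every $t$. Then, for almost every $t$, there are $\theta_h$ with $|\theta_h(x)|^2\le\mathbb E[{\rm tr}\,\alpha_t|X_t=x]$ such that*
$$
\mu_t\preceq(\mu_t)^{\rm Mart}_{\sqrt h\theta_h}\preceq\mu_{t+h}\qquad\text{and}\qquad\mathcal W_2^{\rm Mart}\Big((\mu_t)^{\rm Mart}_{\sqrt h\theta_h},\mu_{t+h}\Big)=o(\sqrt h).
$$

Indeed, by Itô's formula, $a(x)=\mathbb E[\alpha_t|X_t=x]$ is admissible and satisfies $\mu_t({\rm tr}\,a)=\dot m(t)$ for almost every $t$. With $\theta_h$ from Theorem 2.3, the squared distance equals $m(t+h)-m(t)-h\,\mu_t|\theta_h|^2=o(h)$.

### 2.3. Limits of martingale optimal transport

Let $g\colon\mathbb R^d\times\mathbb R^d\to\mathbb R$ be continuous with
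$$
|g(x,z)|\le C(1+|x|^p+|z|^p)\qquad\text{for some }p\in(0,2).\tag{2.1}
$$
The model-free upper price bound for the corresponding forward-start payoff is
$$
\mathcal J_s(h)g=\sup_{(X,Y)\in{\rm Mart}(\mu_s,\mu_{s+h})}\mathbb E\,g\Big(X,\frac{Y-X}{\sqrt h}\Big).
$$
For $H\in\mathbb S_+$, let $g^\sharp(x,H)$ be the supremum of $\mathbb E[g(x,Z)-\frac12\langle Z,HZ\rangle]$ over all centered $Z$ with finitely many values.

**Theorem 2.5.** *Assume (A), and let $g$ be continuous with (2.1). For $t\in T$, as $h\downarrow0$ with $t\in[s,s+h]$,*
$$
\mathcal J_s(h)g\ \to\ \mathcal J_tg:=\max_{\gamma\in\mathcal T_t}\int g\,d\gamma=\inf_{u\in\mathcal U}\Big(\dot\mu_tu+\int g^\sharp\big(x,\nabla^2u(x)\big)\,\mu_t(dx)\Big).\tag{2.2}
$$
*Moreover, along any sequence of partitions $(t_i)$ of $[0,1]$ with vanishing mesh, and with $h_i=t_{i+1}-t_i$,*
$$
\sup\ \sum_ih_i\,\mathbb E\,g\Big(X_i,\frac{X_{i+1}-X_i}{\sqrt{h_i}}\Big)\ \to\ \int_0^1\mathcal J_tg\,dt,\tag{2.3}
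$$
*where the supremum runs over all martingales $(X_i)$ with $X_i\sim\mu_{t_i}$.*

**Remark 2.6.** Assumption (A) allows for jumps and for degenerate covariances. We obtain no rate of convergence, and we do not treat infinite-dimensional spaces. We also do not control moments of order greater than two of the couplings in Theorem 2.2. In particular, we make no claim about the asymptotics of $\mathcal W_p^{\rm Mart}(\mu_t,\mu_{t+h})$ for $p>2$.

## 3. Examples and applications

### 3.1. Forward-start options on one asset

Let $d=1$, assume (A), and suppose that the call prices $C(t,k)=\mu_t(\cdot-k)^+$ are absolutely continuous in $t$. Then $\dot\mu_tu=\int u''(k)\,\partial_tC(t,k)\,dk$ for almost every $t$. Hence $a$ is admissible if and only if $a\le\sigma^2(t,\cdot)$, where $\sigma^2=2\partial_tC/\partial_{kk}C$ is Dupire's local variance [8]. Theorem 2.5 and Scarf's mean-variance bound [18] give, for almost every $t$ and all $\kappa\in\mathbb R$,
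$$
\sup_{{\rm Mart}(\mu_t,\mu_{t+h})}\mathbb E\big(Y-X-\kappa\sqrt h\big)^+=\frac{\sqrt h}2\int\Big(\sqrt{\sigma^2(t,x)+\kappa^2}-\kappa\Big)\mu_t(dx)+o(\sqrt h).
$$
For $\kappa=0$, a fair coin is optimal in the limit. Gaussian increments with the same variance give only the fraction $\sqrt{2/\pi}$ of the bound.

### 3.2. Power payoffs on several assets

For $d\ge2$, admissibility is no longer a pointwise bound. For the marginals of planar Brownian motion, with densities $\rho_t$, the field $I+\rho_t^{-1}{\rm diag}(\partial_{22}f,-\partial_{11}f)$ is admissible for every sufficiently small $f\in C_c^\infty$.

Assume (A), and let $g(x,z)=|z|^p$ with $p\in(0,2)$. The supremum defining $g^\sharp$ is attained by a fair coin in the direction of least curvature. It equals $(1-\frac p2)(p/\lambda_{\min}(H))^{p/(2-p)}$ for $H>0$. Optimizing over multiples of $u$ in (2.2), we find, for $t\in T$,
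$$
\lim_{h\downarrow0}\frac1h\Big(\sup_{{\rm Mart}(\mu_t,\mu_{t+h})}\mathbb E|Y-X|^p\Big)^{2/p}=\inf_u\ \frac{\dot\mu_tu}{\frac12\Big(\int\lambda_{\min}(\nabla^2u)^{\frac p{p-2}}\,d\mu_t\Big)^{\frac{p-2}p}},
$$
where $u\in\mathcal U$ is strongly convex. The denominator has the form of the martingale sensitivity in [17], with $p<2$ and the smallest eigenvalue in place of the largest.

### 3.3. Singular marginals

Definition 2.1 does not require densities, and $\mathcal T_t$ always contains $\mu_t\otimes\delta_0$. We construct a planar family for which this element violates Theorem 2.2 (ii) along a suitable sequence, at every non-dyadic time. Separating mass by a linear functional is an idea taken from [6].

Let $B$ be a Brownian motion started at $0$ and absorbed at $\pm1$. List the dyadic rationals of $(0,1)$ as $q_1,q_2,\dots$ by increasing denominator. Let $b_i$ be an unbiased random rounding of $B_{q_i}$ to a neighbouring point of $2^{-i}\mathbb Z$. Put $N^i_t=B_t$ for $t<q_i$ and $N^i_t=b_i$ for $t\ge q_i$. Choose $\varepsilon_i>0$ with $2\sum_{j>i}\varepsilon_j<2^{-i}\varepsilon_i$, and let $\mu_t$ be the law of the bounded martingale $P_t=(B_t,\sum_i\varepsilon_iN_t^i)$.

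Fix a non-dyadic $t$. For infinitely many $n$, there is a dyadic $s=q_{i_0}$ with denominator exactly $2^n$ and $s<t<s+2^{-n}$. Choose $h\in[2^{-n-1},2^{-n})$ with $s+h\ge t$. No $q_i$ with $i<2^n$ lies in $(s,s+h]$. Let $\varphi(x)=x_2-x_1\sum_{i<2^n,\,q_i>s}\varepsilon_i$. Then both $\varphi(P_s)$ and $\varphi(P_{s+h})$ lie in the interval with
$$
\text{center}\ \sum_{i<2^n,\ q_i\le s}\varepsilon_ib_i\qquad\text{and radius}\ \sum_{j\ge2^n}\varepsilon_j .
$$
Different values of these digits $b_i$ give disjoint closed intervals.

If $\kappa$ lies between two of these intervals, then $(\varphi-\kappa)^+$ has the same integral under $\mu_s$ and $\mu_{s+h}$. By the equality case of Jensen's inequality, no $(X,Y)\in{\rm Mart}(\mu_s,\mu_{s+h})$ crosses the line $\{\varphi=\kappa\}$. Thus $X$ and $Y$ determine the same digit $b=b_{i_0}$. Their first coordinates satisfy $|X^1-b|\le2^{-i_0}$ and $\mathcal L(Y^1-b)=\mathcal L(B_{s+h}-b_{i_0})$. Since $i_0\ge2^{n-1}$, we have $2^{-i_0}=o(\sqrt h)$. For every choice of couplings, $(Y^1-X^1)/\sqrt h$ therefore converges in law to $\mathbf 1_{\{|B_t|<1\}}N$, where $N$ is an independent standard normal variable.

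## 4. Proofs

We assume (A) throughout. Unless stated otherwise, $C$ denotes constants that depend only on $d$.

### 4.1. Differentiation of the flow

**Lemma 4.1.** *There is a set $T$ of full measure such that, for $t\in T$, the derivative $\dot\mu_t$ exists, $\mu_t$ has a density $\rho_t$, and the following holds for all $s_n,h_n$ as in Theorem 2.2.*

*There are times $s_n\le t_n^-\le t\le t_n^+\le s_n+h_n$ with $(t_n^+-t_n^-)/h_n\to1$ and $d_{TV}(\mu_{t_n^\pm},\mu_t)\to0$. For every admissible $a$, there are $A_n\to a\rho_t$ in $L_1(\mathbb R^d;\mathbb S_+)$ with*
$$
\frac{h_n}2\int A_n:\nabla^2u\,dx\le G_nu:=\mu_{t_n^+}u-\mu_{t_n^-}u\qquad\text{for all }u\in\mathcal U.\tag{4.1}
$$

*Proof.* Let $\mathcal A_t$ be the set of $A\in L_1(\mathbb R^d;\mathbb S_+)$ with $\frac12\int A:\nabla^2u\,dx\le\dot\mu_tu$ for all $u\in\mathcal U$. It is closed and contains $0$. Countably many $u$ suffice in this condition, so $t\mapsto\mathcal A_t$ has a measurable graph. By Castaing's representation theorem [7, Chapter III], there are Lebesgue measurable maps $t\mapsto A_t^j$, $j\in\mathbb N$, whose values form a dense subset of $\mathcal A_t$. They are Bochner integrable, since $\int{\rm tr}A_t^j\,dx\le\dot m(t)$. So is $t\mapsto\rho_t\in L_1$, because $t\mapsto\mu_tf$ is measurable for $f\in C_c^\infty$. Let $T$ be the set of common Lebesgue points of these maps.

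For $t\in T$, choose $0<\varepsilon_n\to0$ with $\int_{s_n}^{s_n+h_n}\|\rho_s-\rho_t\|_1\,ds<\varepsilon_n^2h_n$. If $t-s_n\le\varepsilon_nh_n$, put $t_n^-=t$. Otherwise, pick $t_n^-\in[s_n,s_n+\varepsilon_nh_n]$ with $\|\rho_{t_n^-}-\rho_t\|_1\le\varepsilon_n$. Define $t_n^+$ symmetrically.

The fields $h_n^{-1}\int_{t_n^-}^{t_n^+}A_s^j\,ds$ converge to $A_t^j$. They satisfy (4.1), since the increment of a nondecreasing function dominates the integral of its derivative. As $a\rho_t\in\mathcal A_t$, a diagonal argument finishes the proof. ∎

From now on, we fix $t\in T$ and sequences as in Lemma 4.1, and we write $\mu=\mu_t$ and $\rho=\rho_t$. Since $m$ is differentiable at $t$, there is $c_0>0$ with $G_n|\cdot|^2\le c_0h_n$.

The next lemma repeats the transition from $\mu_{t_n^-}$ to $\mu_{t_n^+}$ a fixed number of times. The linear interpolation in its proof is used in the same way in [13].

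**Lemma 4.2.** *Let $a$ be bounded and admissible, and let $M\in\mathbb N$. There are numbers $\eta_n\to0$ such that the following holds for all $n$ and $u\in\mathcal U$. There exist a continuous square-integrable martingale $(\xi_s)_{s\in[0,M]}$ with $d\langle\xi\rangle_s=\alpha_s\,ds$ and a progressively measurable process $\hat a$ with $0\le h_n\hat a_s\le\alpha_s$ such that, for all $s$,*
$$
\mathbb E[u(\xi_M)-u(\xi_0)]\le M(G_nu+\eta_n),\qquad d_{TV}(\mathcal L(\xi_s),\mu)+\mathbb E\|\hat a_s-a(\xi_s)\|\le\eta_n.
$$

*Proof.* By (4.1) and Lemma A.1, there is a finite $\mathbb S_+$-valued measure $B$ with $G_nf=\frac12\int\nabla^2f:(h_nA_n\,dx+dB)$ whenever $\nabla^2f$ vanishes at infinity. Let $\chi$ be a centered Gaussian density with variance at most $1/n$, so concentrated that $G_n(u*\chi)\le G_nu+1/n$. For $s\in[0,1]$, put
$$
\lambda_s=\big((1-s)\mu_{t_n^-}+s\mu_{t_n^+}\big)*\chi,\qquad\tilde A=A_n*\chi,\qquad\alpha(s,\cdot)=\frac{h_n\tilde A+B*\chi}{\lambda_s}.
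$$
As $n\to\infty$, we have $\lambda_s\to\rho$ and $\tilde A\to a\rho$ in $L_1$, uniformly in $s$ and $u$.

The curve $(\lambda_s)$ solves the Fokker–Planck equation $\partial_s\lambda=\frac12\sum_{i,j}\partial_{ij}(\alpha_{ij}\lambda)$, and $\int_0^1\int\|\alpha\|\lambda_s\,dx\,ds<\infty$. The superposition principle [20, Theorem 2.5] states that every weakly continuous probability solution with this integrability is the marginal flow of a solution to the associated martingale problem. We obtain a continuous square-integrable martingale on $[0,1]$ with marginals $\lambda_s$ and diffusion matrix $\alpha$. Let $P_y$ be its law conditioned on the starting point $y$.

Let $\xi$ follow this martingale on $[0,1]$. At each integer time, a particle that is still alive and located at $y$ survives with probability $\min\{1,\lambda_0(y)/\lambda_1(y)\}$. It then follows $P_y$ for one unit of time. Otherwise, it stays at $y$ forever.

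By induction, the living particles at time $k+s$ have a density at most $\lambda_s$, and at most the mass $d_{TV}(\lambda_0,\lambda_1)$ dies at each step. The expected increment of $u$ under $P_y$ is nonnegative. Hence the expected increment of $u(\xi)$ over each unit interval is at most $\int u\,(\lambda_1-\lambda_0)\,dx\le G_nu+1/n$.

Finally, put $\hat a_{k+s}=(\tilde A/\lambda_s)(\xi_{k+s})$ for living particles, and $\hat a_{k+s}=0$ otherwise. Then
$$
\mathbb E\|\hat a_{k+s}-a(\xi_{k+s})\|\le\int\|\tilde A-a\lambda_s\|\,dx+\|a\|_\infty M\,d_{TV}(\lambda_0,\lambda_1)\to0.
$$
Likewise, $d_{TV}(\mathcal L(\xi_{k+s}),\mu)\le d_{TV}(\lambda_s,\mu)+M\,d_{TV}(\lambda_0,\lambda_1)\to0$. ∎

### 4.2. The norms defined by a convex function

Let $w\in\mathcal U$ satisfy $\nabla^2w\ge\ell^{-2}I$ for some $\ell>0$. Define
$$
D(y,x)=w(y)-w(x)-\langle\nabla w(x),y-x\rangle,\qquad S(x)=\{z: w(x+z)+w(x-z)-2w(x)\le1\}.
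$$
The set $S(x)$ is a symmetric convex body contained in the Euclidean ball of radius $\ell$. Let $|\cdot|_x$ be the norm with unit ball $S(x)$. Second differences of $w$ and of $D(\cdot,x)$ coincide, so $0\le D(\cdot,x)\le1$ on $x+S(x)$. Let $Q_r(x,\cdot)$ be the uniform distribution on $x+rS(x)$, with density $q_r(x,\cdot)$.

The bodies $S(x)$ are functional versions of Macbeath regions. Part (a) below is the analogue of their classical overlap property [9].

**Lemma 4.3.** *Let $\delta,r\in(0,1/10]$.*

*(a) If $|y-x|_x\le\delta$, then each of the norms $|\cdot|_x$ and $|\cdot|_y$ is at most $1+3\delta$ times the other.*

*(b) We have $q_r(x,y)\le Cr^{-d}/{\rm vol}\,S(y)$ and $d_{TV}(\mu Q_r,\mu)\le Cr+\omega(\ell)$, where $\omega$ depends only on $\mu$ and $\omega(0+)=0$.*

*(c) The uniform density $\psi$ on $rS(x)$ satisfies $\|\psi(\cdot+z)-\psi\|_1\le d\,|z|_x/r$.*

*Proof.* (a) Write $y=x+\delta v$ with $v\in S(x)$, and let $z\in S(x)$. Then
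$$
y\pm(1-\delta)z=\delta(x+v)+(1-\delta)(x\pm z).
$$
Since $D(\cdot,x)$ is convex and nonnegative, the second difference at $y$ with increment $(1-\delta)z$ is at most $2\delta+(1-\delta)$. Second differences are convex in the increment and vanish at $0$. Hence $|\cdot|_y\le\frac{1+\delta}{1-\delta}|\cdot|_x$. In particular, $|x-y|_y\le\frac{11}9\delta$, and we can exchange the roles of $x$ and $y$.

(b) By (a),
$$
q_r(x,y)\le(1+3r)^d\,\frac{\mathbf 1\{|x-y|_y\le(1+3r)r\}}{{\rm vol}(rS(y))}.
$$
This gives the first claim and $\int q_r(x,y)\,dx\le1+Cr$. For a continuous compactly supported probability density $\rho_0$, it follows that $(\rho_0Q_r)(y)\le(1+Cr)\sup_{|x-y|\le\ell}\rho_0(x)$. This proves the second claim for $\rho_0$. It extends to $\rho$ by approximation, since $Q_r$ contracts total variation.

(c) For $|z|_x\le2r$, the set $rS(x)\cap(z+rS(x))$ contains $z/2+(r-|z|_x/2)S(x)$. For larger $z$, the bound is trivial. ∎

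The next lemma shows that a single norm, fixed at time zero, controls the local norms along a nearly stationary martingale. It is essential that the constant does not depend on $w$ or $M$.

**Lemma 4.4.** *For $\varepsilon\in(0,1)$, there is $\Lambda=\Lambda(\varepsilon,\mu)$ with the following property. Let $\ell\le1$, and let $(\xi_s)_{s\in[0,M]}$ be a continuous square-integrable martingale with*
$$
\mathbb E[w(\xi_M)-w(\xi_0)]\le2\qquad\text{and}\qquad d_{TV}(\mathcal L(\xi_s),\mu)\le\varepsilon\ \text{ for all }s.
$$
*After an independent randomization at time $0$, there are a stopping time $\tau$ and a random Euclidean norm $|\cdot|_*$, known at time $0$, such that, for all $s$,*
$$
\mathbb P(\tau\le M)\le\varepsilon,\qquad|\xi_{s\wedge\tau}-\xi_0|_*\le\Lambda,\qquad\mathbb P\big(|\cdot|_{\xi_s}\le|\cdot|_*\big)\ge1-5\varepsilon.
$$

*Proof.* Draw $V$ from $Q_{1/10}(\xi_0,\cdot)$ at time $0$. By Lemma 4.3 (a), $\xi_0-V\in S(V)$. Hence
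$$
\mathbb E\,D(\xi_M,V)=\mathbb E\,D(\xi_0,V)+\mathbb E[w(\xi_M)-w(\xi_0)]\le3.
$$

*Step 1: the martingale stays in a multiple of $S(V)$.* For fixed $v$, let $K=\{z:D(v+z,v)\le1\}$. Then $S(v)\subset K\cap(-K)\subset2S(v)$. Choose $p_1,\dots,p_d$ in the polar body $K^\circ$ with maximal absolute determinant. By Cramer's rule, every element of $K^\circ$ is a combination of the $p_i$ with coefficients in $[-1,1]$. Therefore
$$
|z|_v\le2\sum_i|\langle p_i,z\rangle|.
$$
By convexity, we also have $\langle p_i,z\rangle\le1+D(v+z,v)$.

Given $V=v$, the variable $N=\langle p_i,\xi_M-v\rangle$ has mean at least $-1$. Thus
$$
\mathbb E[|N|\mid V]=2\,\mathbb E[N^+|V]-\mathbb E[N|V]\le3+2\,\mathbb E[D(\xi_M,V)|V].
$$
The convex function $F_v(y)=|y-v|_v+D(y,v)$ consequently satisfies $\mathbb EF_V(\xi_M)\le21d$. Put $L=21d/\varepsilon$ and $\tau=\inf\{s:F_V(\xi_s)\ge L\}$. Doob's inequality gives $\mathbb P(\tau\le M)\le\varepsilon$.

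*Step 2: it avoids a boundary layer.* Put $K_v=\{F_v\le L\}$, so that $v+S(v)\subset K_v\subset v+LS(v)$. For $\beta\in(0,1)$, let $K_v'=(1-\beta)K_v+\beta v$. Then
$$
{\rm vol}(K_v\setminus K_v')\le d\beta L^d\,{\rm vol}\,S(v).
$$
Choose $R_0$ with $\mu(|x|>R_0-1)\le\varepsilon$, so that $\mathbb P(|V|>R_0)\le2\varepsilon$. Conditioning on the path of $\xi$ and using Lemma 4.3 (b), we get
$$
\mathbb P(\xi_s\in K_V\setminus K_V',\ |V|\le R_0)\le\mathbb E\Psi(\xi_s),\qquad\Psi(y)=\min\Big\{1,\ C\int_{|v|\le R_0}\frac{\mathbf 1_{K_v\setminus K_v'}(y)}{{\rm vol}\,S(v)}\,dv\Big\}.
$$
By Fubini's theorem, $\int\Psi\,dy\le CR_0^dL^d\beta$. Since $\mu$ is absolutely continuous and $0\le\Psi\le1$, we can choose $\beta=\beta(\varepsilon,\mu)$ such that $\mu\Psi\le\varepsilon$. Then $\mathbb E\Psi(\xi_s)\le2\varepsilon$, and altogether $\mathbb P(\xi_s\notin K_V')\le5\varepsilon$.

*Step 3: comparison of norms.* If $y\in K_v'$, then $y+\beta S(v)\subset K_v$. Second differences at $y$ with increments in $\beta S(v)$ are therefore at most $2L$, so that $|\cdot|_y\le(2L/\beta)|\cdot|_v$. John's ellipsoid gives a Euclidean norm $e_v$ with $|\cdot|_v\le e_v\le\sqrt d\,|\cdot|_v$. Take $|\cdot|_*=(2L/\beta)e_V$ and $\Lambda=4\sqrt dL^2/\beta$. ∎

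### 4.3. One convex function at a time

**Proposition 4.5.** *Let $a$ be bounded and admissible, $R\ge1$, and $\varepsilon>0$. There is $n_0$ such that the following holds for all $n\ge n_0$ and all $u\in\mathcal U$ with $G_nu\le1$, where $h=h_n$. On some probability space, there are a $\sigma$-algebra $\mathcal G$, a $\mathcal G$-measurable pair $(\bar X,b)$ with values in $\mathbb R^d\times\mathbb S_+$, and a random vector $X'$ with these properties.*

*(a) The quantities $d_{TV}(\mathcal L(\bar X),\mu)$, $d_{TV}(\mathcal L(X'),\mu)$, $|X'-\bar X|$ and $\mathbb E\|b-a(\bar X)^{1/2}\|^2$ are at most $\varepsilon$.*

*(b) Almost surely, $d_{TV}\big(\mathcal L(X'+\sqrt h\,be\,|\,\mathcal G),\mathcal L(X'|\mathcal G)\big)\le\varepsilon$ for all $|e|\le R$.*

*(c) Suppose that, given $\mathcal G$, the vector $\zeta$ is independent of $X'$, centered, bounded by $R$, and has covariance at most $I$. Then $\mathbb E[u(X'+\sqrt h\,b\zeta)-u(X')]\le1$.*

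*Proof.* It suffices to prove (a) up to a factor depending on $d$ and $\|a\|_\infty$. Assume $\varepsilon\le1/20$. Take $\Lambda$ from Lemma 4.4, an integer $J\ge\Lambda^2/\varepsilon^3$, and $r=\varepsilon/(4J)$. Then choose $M\in\mathbb N$ with
$$
\big(\Lambda^2+(d/r)^2R^3\big)M^{-1/5}\le\varepsilon.\tag{4.2}
$$
We use the norms of Section 4.2 for
$$
w=\frac1M\Big(u+\frac{\varepsilon}{c_0h}|\cdot|^2\Big),\qquad\ell^2=\frac{c_0hM}{2\varepsilon}.
$$
Choose $n_0$ such that $\eta_n$, $\ell$ and $\omega(\ell)$ are at most $\varepsilon$ for $n\ge n_0$. None of the constants depends on $u$. Lemma 4.2, applied to $Mw$, gives a martingale $\xi$ with
$$
\mathbb E[w(\xi_M)-w(\xi_0)]\le1+2\varepsilon.\tag{4.3}
$$

*Step 1: typical steps are small.* Divide $[0,M]$ into $J$ blocks of equal length. Let $s$ be uniform on $[0,M]$ and independent of everything else. Let $\underline s$ be the left endpoint of its block, and put $x=\xi_{\underline s}$. With $\tau$ and $|\cdot|_*$ from Lemma 4.4, orthogonality of martingale increments and Itô's isometry give
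$$
\mathbb E|\xi_{s\wedge\tau}-\xi_{\underline s\wedge\tau}|_*^2\le\frac{\Lambda^2}J,\qquad\mathbb E\Big[\mathbf 1_{\{s<\tau\}}\sup_{|e|\le1}|\alpha_s^{1/2}e|_*^2\Big]\le\frac{\Lambda^2}M.
$$
The second bound also holds for $h\hat a_s\le\alpha_s$. Moreover, $|\cdot|_x\le|\cdot|_*$ with probability at least $1-5\varepsilon$. By Markov's inequality, the event
$$
E=\Big\{|\xi_s-x|_x\le\varepsilon,\ \ \sup_{|e|\le1}\big|\sqrt h\,\hat a_s^{1/2}e\big|_x\le M^{-2/5}\Big\}
$$
has probability at least $1-8\varepsilon$.

*Step 2: smoothing the starting point.* Let $\mathcal G$ be generated by all variables introduced so far. Given $\mathcal G$, let $W_1,W_2$ be independent and uniform on $rS(x)$. Put
$$
\bar X=\xi_s,\qquad X'=\xi_s+W_1+W_2,\qquad b=\frac{\mathbf 1_E}{1+4\varepsilon}\,\hat a_s^{1/2}.
$$
On $E$, both $\xi_s$ and $\xi_s+W_1$ lie in $x+2\varepsilon S(x)$. By Lemma 4.3 (a), $\mathcal L(X'|\mathcal G)$ is then within $C\varepsilon$ of $(Q_rQ_r)(\xi_s,\cdot)$ in total variation. Together with Lemma 4.3 (b), this gives $d_{TV}(\mathcal L(X'),\mu)\le C\varepsilon$.

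Further, $|X'-\bar X|\le2r\ell\le\varepsilon$. The remaining bounds in (a) follow from Lemma 4.2 and the inequality $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ on $\mathbb S_+$. Assertion (b) follows from Lemma 4.3 (c), since $|\sqrt h\,be|_x\le RM^{-2/5}\le\varepsilon r/d$.

*Step 3: proof of (c).* Let $w_x$ be the supremum of the tangent planes of $D(\cdot,x)$ at the points of $x+\frac12S(x)$. It is convex and satisfies $0\le w_x\le D(\cdot,x)$, with $w_x=D(\cdot,x)$ on $x+\frac12S(x)$. It is $2$-Lipschitz for $|\cdot|_x$, because $0\le D(\cdot,x)\le1$ on $x+S(x)$.

Let $v_x=w_x*\psi*\psi$, where $\psi$ is the uniform density on $rS(x)$. Then $v_x$ is convex and $0\le v_x\le w_x+4r$. Put one derivative on each of the three factors and use Lemma 4.3 (c). This shows that $v_x$ has a Lipschitz Hessian and
$$
|\partial_z^3v_x|\le2(d/r)^2|z|_x^3.\tag{4.4}
$$

Apply Itô's formula on a block $[s_0,s_1]$, conditionally on the past at $s_0$ and with $x=\xi_{s_0}$. We obtain
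$$
\frac12\,\mathbb E\int_{s_0}^{s_1}\nabla^2v_x(\xi_{s'}):\alpha_{s'}\,ds'=\mathbb E[v_x(\xi_{s_1})-v_x(x)]\le\mathbb E\,D(\xi_{s_1},x)+4r=\mathbb E[w(\xi_{s_1})-w(\xi_{s_0})]+4r.
$$
Summing over the blocks and using (4.3), we get, for the random time $s$,
$$
\frac M2\,\mathbb E\big[\nabla^2v_x(\xi_s):\alpha_s\big]\le1+2\varepsilon+4Jr=1+3\varepsilon.\tag{4.5}
$$

Let $\Delta=\mathbf 1_E\sqrt h\,\hat a_s^{1/2}\zeta$. Given $\mathcal G$, it is centered, has covariance at most $\alpha_s$, and satisfies $|\Delta|_x\le RM^{-2/5}$. On $E$, both $X'$ and $X'+\Delta$ lie in $x+\frac12S(x)$, where $w-w_x$ is affine. Off $E$, we have $\Delta=0$. Hence, by (4.4),
$$
\begin{aligned}
\mathbb E[w(X'+\Delta)-w(X')\mid\mathcal G]&=\mathbb E[v_x(\xi_s+\Delta)-v_x(\xi_s)\mid\mathcal G]\\
&\le\tfrac12\nabla^2v_x(\xi_s):\alpha_s+(d/r)^2R^3M^{-6/5}.
\end{aligned}
$$
Multiply by $M$ and take expectations. Since $Mw-u$ is convex, (4.2) and (4.5) give $\mathbb E[u(X'+\Delta)-u(X')]\le1+4\varepsilon$. As $\sqrt h\,b\zeta=\Delta/(1+4\varepsilon)$, convexity of $u$ yields (c). ∎

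### 4.4. Proofs of the main results

We record two observations. First, let $\Phi$ be a bounded Borel map from $\mathbb R^d$ into a separable Hilbert space. By Proposition 4.5 (a) and Lusin's theorem,
$$
\mathbb E|\Phi(X')-\Phi(\bar X)|^2\to0\qquad\text{as }\varepsilon\to0,\text{ uniformly in }n\ge n_0\text{ and }u.\tag{4.6}
$$

Second, let $\mathcal K$ be compact and convex. Let $H\colon\mathcal K\times\mathcal U\to\mathbb R$ be convex and lower semicontinuous in the first variable and linear in the second.

**(M)** *Suppose that, for every $u\in\mathcal U$ with $G_nu\le1$, some $\kappa\in\mathcal K$ satisfies $H(\kappa,u)\le1$. Then a single $\kappa\in\mathcal K$ satisfies $H(\kappa,u)\le G_nu$ for all $u\in\mathcal U$.*

Indeed, scaling gives $\min_\kappa H(\kappa,u)\le G_nu$ for every $u$. Fan's minimax theorem [10] then allows us to exchange $\sup_u$ and $\min_\kappa$ for $H(\kappa,u)-G_nu$.

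*Proof of Theorem 2.2.* (ii) ⇒ (i). Put $Z_n=(Y_n-X_n)/\sqrt{h_n}$. Since $\mathbb E|Z_n|^2\to\dot m(t)$, the centering passes to the limit. Since $m(s_n)\to m(t)$, the first marginal of $\gamma$ is $\mu$. For $u\in\mathcal U$,
$$
\frac{\mu_{s_n+h_n}u-\mu_{s_n}u}{h_n}=\mathbb E\,\frac{u(X_n+\sqrt{h_n}Z_n)-u(X_n)-\sqrt{h_n}\langle\nabla u(X_n),Z_n\rangle}{h_n}.
$$
The integrands are nonnegative and converge locally uniformly to $\frac12\langle z,\nabla^2u(x)z\rangle$. Fatou's lemma gives admissibility.

(i) ⇒ (ii). Let $(X,Z)\sim\gamma$ have conditional covariance $a(X)$. Write $Z=a(X)^{1/2}\zeta$, where, given $X$, the vector $\zeta$ is centered with covariance at most $I$. Replace $a$ by $a\mathbf 1_{\{\|a\|\le N\}}$, and $\zeta$ by the conditionally centered version of $\zeta\mathbf 1_{\{|\zeta|\le N\}}$. For large $N$, this changes $Z$ arbitrarily little in $L_2$. The set of laws satisfying (ii) is closed, so we may assume
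$$
Z=a(X)^{1/2}F(X,U).
$$
Here $a$ is bounded and admissible, and $U$ is uniform on $[0,1]$ and independent of $X$. For each $x$, the vector $F(x,U)$ is centered, bounded by $R$, and has covariance at most $I$.

Fix $\delta>0$ and write $h=h_n$. Let $\mathcal K$ be the set of laws of pairs $(X,Z')$ with
$$
X\sim\mu,\quad\mathbb E[Z'|X]=0,\quad\mathcal W_2(\mathcal L(X,Z'),\gamma)\le\delta,\quad d_{TV}(\mathcal L(X+\sqrt hZ'),\mu)\le\delta.
$$
This set is convex and weakly compact. Let $H=\mathbb E[u(X+\sqrt hZ')-u(X)]$. After subtracting the linear term, the integrand is continuous and nonnegative, so $H$ is lower semicontinuous on $\mathcal K$.

Given $u$ with $G_nu\le1$, apply Proposition 4.5. On an extension of the space, take $X\sim\mu$ with $\mathbb P(X\ne X')\le\varepsilon$, and take $U$ independent of everything else. Put
$$
Z'=\mathbf 1_{\{X=X'\}}\,bF(\bar X,U).
$$
By (a) and (b), $d_{TV}(\mathcal L(X+\sqrt hZ'),\mu)\le3\varepsilon$. By (a) and (4.6) with $\Phi(x)=a(x)^{1/2}F(x,\cdot)$, we have $\mathbb E|Z'-Z|^2\to0$ as $\varepsilon\to0$. So $\mathcal L(X,Z')\in\mathcal K$ if $\varepsilon$ is small. By (c), $H\le1$, since the contribution omitted on $\{X\ne X'\}$ is nonnegative after integration in $U$.

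We apply (M) and let $\delta$ tend to zero slowly with $n$. This gives conditionally centered pairs $(X,Z_n)$ that converge to $\gamma$ in law, such that $\mathcal L(X+\sqrt{h_n}Z_n)\to\mu$ in total variation and
$$
\mathbb E[u(X+\sqrt{h_n}Z_n)-u(X)]\le G_nu\qquad\text{for all }u\in\mathcal U.\tag{4.7}
$$

It remains to match the marginals exactly. Choose $X_n^0\sim\mu_{t_n^-}$ with $\mathbb P(X_n^0\ne X)\to0$, conditionally independent of $Z_n$ given $X$. Put
$$
X_n^1=X_n^0+\mathbf 1_{\{X_n^0=X\}}\sqrt{h_n}Z_n.
$$
This is a martingale step, and (4.7) gives $\mathbb Eu(X_n^1)\le\mu_{t_n^+}u$ for all $u\in\mathcal U$. Also, $d_{TV}(\mathcal L(X_n^1),\mu_{t_n^+})\to0$. By Lemma A.1, there is a martingale step from $\mathcal L(X_n^1)$ to $\mu_{t_n^+}$ that moves with vanishing probability.

Finally, add arbitrary martingale steps from $\mu_{s_n}$ to $\mu_{t_n^-}$ and from $\mu_{t_n^+}$ to $\mu_{s_n+h_n}$. Their second moments are $o(h_n)$, because $m$ is differentiable at $t$. The Markov concatenation of these four steps has endpoints as in (ii). ∎

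*Proof of Theorem 2.3.* Suppose that the fields $\theta_h$ exist. Then $|\theta_h|^2$ is uniformly integrable along every sequence $h\downarrow0$, and admissibility follows from Taylor's formula.

Conversely, let $a$ be admissible, and let $e_1(x),\dots,e_d(x)$ be a measurable orthonormal eigenbasis of $a(x)$. Let $F_1,\dots,F_k$ be the $k=2^d$ fields $\sum_i\pm e_i$, and put $\theta^j=a^{1/2}F_j$. Then
$$
|\theta^j|^2={\rm tr}\,a,\qquad\frac1k\sum_j\theta^j(\theta^j)^\top=a,\qquad\frac1k\sum_jF_jF_j^\top\le I.
$$
If $a=\theta\theta^\top$, take instead $k=1$ and $F_1=\mathbf 1_{\{\theta\ne0\}}\theta/|\theta|$. Define
$$
D_j=\big\{x:\lfloor|x|^2/h^2\rfloor\equiv j\ ({\rm mod}\ k)\big\},\qquad\bar\theta_h=\sum_j\mathbf 1_{D_j}\theta^j.
$$

Fix $\varepsilon\in(0,1)$, and let $\sigma$ be uniform on $[0,\varepsilon]$. For $|z|\ge\varepsilon$, the function $\sigma\mapsto|y+\sigma\sqrt hz|^2/h^2$ has second derivative at least $2\varepsilon^2/h$. By van der Corput's lemma, all nontrivial Fourier coefficients of its law modulo $k$ tend to zero. Hence
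$$
\mathbb P(y+\sigma\sqrt hz\in D_j)\to1/k\qquad\text{as }h\downarrow0,\text{ uniformly in }y\text{ and }|z|\ge\varepsilon.\tag{4.8}
$$
In particular, $\mathbf 1_{D_j}\to1/k$ weakly\* in $L_\infty$, and $\bar\theta_h\bar\theta_h^\top\to a$ weakly in $L_1(\mu)$.

It thus suffices to find fields $\theta_h$ with $\mu^{\rm Mart}_{\sqrt h\theta_h}\preceq\mu_{t+h}$ and $\|\theta_h-\bar\theta_h\|_{L_2(\mu)}\to0$. Shortening them to length at most $({\rm tr}\,a)^{1/2}$ preserves both properties. We may argue along a sequence $h=h_n$ with $s_n=t$. By truncation, we may assume that $a$ is bounded.

Put $\Gamma u(y,z)=\frac12\big(u(y+\sqrt hz)+u(y-\sqrt hz)\big)-u(y)$. This is convex and nonnegative in $z$, and it vanishes at $z=0$. It equals the integral of the second derivative of $u$ along a line against a tent function. Comparing tent functions gives
$$
\Gamma u\big(y+\sigma\sqrt hz,(1-\varepsilon)z\big)\le\Gamma u(y,z)\qquad\text{for }0\le\sigma\le\varepsilon.\tag{4.9}
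$$

Given $u$ with $G_nu\le1$, apply Proposition 4.5 with $R=\sqrt d$. Let $z_j=bF_j(\bar X)$ if this vector has length at least $\varepsilon$, and let $z_j=0$ otherwise. By (c), applied with a random index and a random sign,
$$
\frac1k\sum_j\mathbb E\,\Gamma u(X',z_j)\le1.
$$
Take $\sigma$ independent of everything else, and put $X_j=X'+\sigma\sqrt hz_j$. For large $n$, (4.8) and (4.9) yield
$$
\sum_j\mathbb E\big[\mathbf 1_{D_j}(X_j)\,\Gamma u(X_j,(1-\varepsilon)z_j)\big]\le1+\varepsilon.\tag{4.10}
$$

The left-hand side depends on the $X_j$ only through their conditional laws given $\mathcal G$. By (b), we can recouple them, keeping these laws, so that $\mathbb P(X_j\ne X')\le\varepsilon$. Take also $X\sim\mu$ with $\mathbb P(X\ne X')\le\varepsilon$, and let $\Omega_0=\{X=X'=X_1=\dots=X_k\}$. Define
$$
\vartheta(X)=\frac{1-\varepsilon}{1+\varepsilon}\ \mathbb E\Big[\mathbf 1_{\Omega_0}\sum_j\mathbf 1_{D_j}(X)\,z_j\ \Big|\ X\Big].
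$$
By Jensen's inequality and (4.10),
$$
H(\vartheta,u):=\int\Gamma u(x,\vartheta(x))\,\mu(dx)\le1.
$$
By (a) and (4.6), $\|\vartheta-\bar\theta_h\|_{L_2(\mu)}$ is at most any prescribed $\delta>0$ once $\varepsilon$ is small, uniformly in $n$ and $u$.

Apply (M) to the weakly compact ball of radius $\delta$ around $\bar\theta_h$ in $L_2(\mu;\mathbb R^d)$. For large $n$, we obtain a field $\vartheta$ in this ball with
$$
\mu^{\rm Mart}_{\sqrt h\vartheta}u-\mu u\le G_nu\le\mu_{t+h}u-\mu u\qquad\text{for all }u\in\mathcal U.
$$
Lemma A.1 gives the convex order. Since $\delta$ was arbitrary, the proof is complete. ∎

*Proof of Theorem 2.5.* The rescaled couplings have bounded second moments. Hence they are tight, and $g$ is uniformly integrable. Theorem 2.2, applied along subsequences, gives the convergence in (2.2) and the existence of a maximizer.

For the dual formula, let $\mathcal C$ be the set of laws of square-integrable pairs $(X,Z)$ with $X\sim\mu$ and $\mathbb E[Z|X]=0$. Put
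$$
\Xi(\gamma,u)=\dot\mu_tu+\int\Big(g(x,z)-\tfrac12\langle z,\nabla^2u(x)z\rangle\Big)\,d\gamma.
$$
Then $\inf_{u\in\mathcal U}\Xi(\gamma,u)$ equals $\int g\,d\gamma$ on $\mathcal T_t$, and $-\infty$ elsewhere. Let $N=\dot m(t)+1$. The set $\mathcal C_N=\{\gamma\in\mathcal C:\int|z|^2d\gamma\le N\}$ is convex and weakly compact, and it contains $\mathcal T_t$. On this set, $\Xi(\cdot,u)$ is upper semicontinuous.

For $\varepsilon>0$, the minimax theorem gives $u$ with $\Xi(\cdot,u)\le\mathcal J_tg+\varepsilon$ on $\mathcal C_N$. The moment constraint holds strictly for $Z=0$, so it has a Lagrange multiplier $c\ge0$. For all $\gamma\in\mathcal C$, it follows that
$$
\Xi(\gamma,u+c|\cdot|^2)\le\Xi(\gamma,u)+c\Big(N-\int|z|^2\,d\gamma\Big)\le\mathcal J_tg+\varepsilon.
$$
Thus $\mathcal J_tg=\inf_u\sup_{\mathcal C}\Xi(\cdot,u)$.

The value $g^\sharp(x,H)$ is the concave envelope of $z\mapsto g(x,z)-\frac12\langle z,Hz\rangle$ at $0$. Hence $\sup_{\mathcal C}\Xi(\cdot,u)$ is at most the expression in (2.2). By continuity, countably many finitely supported laws suffice in the definition of $g^\sharp$. Choosing at each $x$ the best of the first $l$ of them, and letting $l\to\infty$, proves equality.

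Couplings on consecutive intervals can be concatenated, so the left-hand side of (2.3) equals $\sum_ih_i\,\mathcal J_{t_i}(h_i)g$. This is the integral of a step function that converges to $\mathcal J_tg$ on $T$. By (2.1), with a constant $C'$ depending only on $g$ and $m(1)$,
$$
|\mathcal J_{t_i}(h_i)g|^{2/p}\le C'\Big(1+\frac{m(t_{i+1})-m(t_i)}{h_i}\Big).
$$
The step functions are therefore bounded in $L_{2/p}$. Since $2/p>1$, Vitali's theorem gives (2.3). ∎

## Appendix A. Two facts about the convex order

Both statements are standard. For the link between convex order and nonnegative solutions of the double divergence equation, see also [2, 13].

**Lemma A.1.** *Let $\lambda,\nu\in\mathcal P_2$ and $A\in L_1(\mathbb R^d;\mathbb S_+)$, possibly $A=0$. Assume that $\frac12\int A:\nabla^2u\,dx\le\nu u-\lambda u$ for all $u\in\mathcal U$.*

*(a) We have $\lambda\preceq\nu$, and there is $(X,Y)\in{\rm Mart}(\lambda,\nu)$ with $\mathbb P(X\ne Y)\le d_{TV}(\lambda,\nu)$.*

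*(b) There is a finite $\mathbb S_+$-valued measure $B$ such that $\nu f-\lambda f=\frac12\int\nabla^2f:(A\,dx+dB)$ for all $f\in\mathcal D$ whose Hessian vanishes at infinity.*

*Proof.* (a) Let $u$ be a maximum of finitely many affine functions. Mollifications of $\max\{u,|\cdot|^2-N\}$ belong to $\mathcal U$, and dominated convergence gives $\lambda u\le\nu u$. Hence $\lambda\preceq\nu$, and therefore $(\lambda-\nu)^+\preceq(\nu-\lambda)^+$. Apply Strassen's theorem to this pair, and leave the common mass in place.

(b) The functional $\nabla^2f\mapsto2(\nu f-\lambda f)-\int A:\nabla^2f\,dx$ is well defined and positive on a subspace of the continuous symmetric matrix fields on $\mathbb R^d\cup\{\infty\}$. This subspace contains the order unit $I$. By the Hahn–Banach theorem, the functional has a positive extension, which is represented by an $\mathbb S_+$-valued measure. Let $B$ be its restriction to $\mathbb R^d$. ∎
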